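\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\OPT}{OPT}

\title{A Short Analysis of $(1,1)$-SORT for Scheduling with Non-Uniform
Testing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of $(1,1)$-SORT}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In scheduling with testing, a job either runs for a known upper bound on its
length, or it first undergoes a test that uncovers a possibly shorter
processing time. Albers and Eckl proved that their algorithm $(1,1)$-SORT is
$4$-competitive for the sum of completion times on a single machine with
arbitrary testing times. Liu, Liu, Wong and Zhang later obtained the tight
ratio $3$. Both proofs go through the ways in which the operations of two jobs
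can be interleaved. We give a short, self-contained proof of the ratio $3$, and
hence of the ratio $4$, that needs no such enumeration. It rests on one
invariant: as long as a job is unfinished, $(1,1)$-SORT selects no operation
longer than the optimal running time of that job. The same reasoning also
recovers the known bound for $(\alpha,\beta)$-SORT with $\alpha,\beta\ge 1$.
\end{abstract}

\section{Introduction}

Explorable uncertainty, a framework that goes back to Kahan~\cite{Kahan}, deals
with problems in which missing parts of the input can be bought at a price.
D\"urr, Erlebach, Megow and Mei{\ss}ner~\cite{DEMM} studied a scheduling model
in which the price is machine time. A typical application is a code optimizer.
Running it may shorten a program considerably or not at all, and in the
meantime all other programs have to wait.

Albers and Eckl~\cite{AE} allowed the duration of the test to depend on the
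job. Their main theorem states that a greedy rule called $(1,1)$-SORT is
$4$-competitive for the sum of completion times on one machine. The rule tests
every job whose test is no longer than its upper bound, and it always performs
a shortest available operation. The purpose of this paper is to give an
analysis that is about as simple as the rule.

\subsection{Problem Statement}

There are $n$ jobs and one machine, all available at time $0$. Job $j$ comes
with a testing time $t_j\ge 0$, an upper bound $u_j\ge 0$ and a processing time
$p_j\in[0,u_j]$. An algorithm knows $t_j$ and $u_j$ from the start, but it
learns $p_j$ only by testing $j$. An untested job consists of one
\emph{operation}, an execution of length $u_j$. A tested job consists of two
operations: a test of length $t_j$ and, at any later time, an execution of
length $p_j$. The machine performs one operation at a time, without
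interruption. The completion time $C_j$ is the end of the execution of $j$, and
the goal is to minimize $\sum_j C_j$.

We write $\ALG$ for the cost of the algorithm and $\OPT$ for the least cost
achievable when all $p_j$ are known in advance. The algorithm is
\emph{$c$-competitive} if $\ALG\le c\cdot\OPT$ on every instance. The optimum
also has to test a job in order to execute it in time $p_j$. Every schedule
therefore spends at least the \emph{optimal running time}
\[
  \rho_j:=\min(u_j,\;t_j+p_j)
\]
on job $j$. We number the jobs so that a fixed optimal schedule completes them
in the order $n,n-1,\dots,1$. It then completes job $i$ no earlier than
$\rho_i+\dots+\rho_n$, and summing over $i$ gives
\begin{equation}\label{eq:opt}
  \OPT\;\ge\;\sum_{j=1}^n j\,\rho_j .
\end{equation}

\subsection{Related Work}

For unit testing times, D\"urr et al.~\cite{DEMM} gave a deterministic
$2$-competitive algorithm and a deterministic lower bound of $1.8546$. For
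arbitrary testing times, Albers and Eckl~\cite{AE} introduced the family
$(\alpha,\beta)$-SORT and placed the ratio of $(1,1)$-SORT between $3$ and $4$.
Their upper bound relies on a Contribution Lemma, which estimates in fourteen
cases how much one job delays another.

The work closest to ours is that of Liu, Liu, Wong and Zhang~\cite{LLWZ}, which
we quote from its extended version with Krekelberg~\cite{KLLWZ}. They bound the
two delays within a pair of jobs jointly, and they observe that the last
operation of the pair adds to neither delay. This gives the ratio $3$ for
$(1,1)$-SORT and $1+\sqrt2$ for $(\sqrt2,\sqrt2)$-SORT. Their proof
\cite[Lemmas 1 and 2, Theorem 3]{KLLWZ} treats five configurations of a pair,
several of them with subcases, and then splits according to the decision of the
optimum. They also design a different algorithm with ratio $2.3166$. Buld and
Schulz~\cite{BS} extend that algorithm to weighted jobs and analyze it by
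tabulating fourteen orders of operations.

Dogeas, Erlebach and Liang~\cite{DEL} study the variant in which every job must
be tested, also by the optimum. For this variant, Buld~\cite{Buld} derives a
pairwise bound from six orders of operations, and he determines the exact ratio
of the corresponding greedy rule by instance reductions. Accounting by pairwise
delays is much older than these papers. It appears in the analysis of Round
Robin by Motwani, Phillips and Torng~\cite{MPT}.

\subsection{Contribution}

We give a new proof that $(1,1)$-SORT is $3$-competitive in the model above,
for all instances and any tie-breaking. This contains the main theorem
of~\cite{AE}. Table~\ref{tab:proofs} compares the three proofs.

\begin{table}[htb]
\centering
\caption{Analyses of $(1,1)$-SORT}
\label{tab:proofs}
\begin{tabular}{l@{\qquad}c@{\qquad}l}
\toprule
\textbf{Proof} & \textbf{Ratio} & \textbf{Treatment of a pair of jobs}\\
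\midrule
Albers and Eckl~\cite{AE}    & $4$ & fourteen cases\\
Liu et al.~\cite{LLWZ,KLLWZ} & $3$ & five configurations, with subcases\\
Theorem~\ref{thm:main}       & $3$ & no cases\\
\bottomrule
\end{tabular}
\end{table}

The ratios in this paper are not new. We take the notion of contribution
from~\cite{AE}, and the pairing of contributions and the remark on the last
operation from~\cite{LLWZ,KLLWZ}. What we add is the invariant~\eqref{eq:inv}
below. The earlier proofs first determine the order of the operations of two
jobs, then charge operations of one job to specific operations of the other,
and finally compare the result with the optimum. The invariant compares every
operation with the optimum directly, so that it only remains to count
operations. No result of the earlier papers is used.

Section~\ref{sec:basic} contains the whole proof. Section~\ref{sec:general} is
not needed for it. It shows that the enumeration of orders can also be avoided
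for general parameters $\alpha,\beta\ge1$.

\section{Deterministic Setting}

\subsection{Basic Algorithm and Proof of 3-Competitiveness}
\label{sec:basic}

Algorithm~\ref{alg:sort} restates $(\alpha,\beta)$-SORT from~\cite{AE}, where
$\alpha,\beta\ge1$. Every unfinished job $j$ has a next operation, whose
priority is the \emph{scaling time} $\sigma_j$. This is the length of the
operation, multiplied by $\beta$ if the operation is a test.

\begin{algorithm}[ht]
$T\leftarrow\{j: u_j\ge\alpha t_j\}$\;
set $\sigma_j\leftarrow\beta t_j$ for $j\in T$ and
$\sigma_j\leftarrow u_j$ for $j\notin T$\;
\While{some job is unfinished}{
  select an unfinished job $j$ with least $\sigma_j$, breaking ties
  arbitrarily\;
  \eIf{$j\in T$ and $j$ has not been tested}
    {test $j$ and set $\sigma_j\leftarrow p_j$\;}
    {execute $j$, which finishes it\;}
}
\caption{$(\alpha,\beta)$-SORT \cite{AE}}
\label{alg:sort}
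\end{algorithm}

Thus $(1,1)$-SORT tests $j$ exactly if $t_j\le u_j$, and among the next
operations of the unfinished jobs it always selects a shortest one.

\begin{theorem}\label{thm:main}
On a single machine with arbitrary testing times, $(1,1)$-SORT is
$3$-competitive, and in particular $4$-competitive, for the sum of completion
times.
\end{theorem}

\begin{proof}
No operation of job $j$ is longer than $\rho_j$. Indeed, if $j$ is tested, then
each of $t_j$ and $p_j$ is at most $u_j$ and at most $t_j+p_j$. If it is not,
then $u_j<t_j$ and so $u_j=\rho_j$. Until $j$ is finished, one of its
operations is available, and the algorithm selects a shortest available
operation. Hence
\begin{equation}\label{eq:inv}
  \text{\emph{every operation selected while $j$ is unfinished has length at
  most $\rho_j$.}}
\end{equation}

Let the \emph{contribution} $c(k,j)$ be the total length of the operations of
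job $k$ that are selected while $j$ is unfinished. The machine is never idle,
so $C_j=\sum_k c(k,j)$. A job has at most two operations, so
$c(j,j)\le2\rho_j$.

For $k\ne j$, the sum $c(k,j)+c(j,k)$ is the total length of those operations
of $j$ and $k$ that are selected while both jobs are unfinished. There are at
most three of them: the two jobs have at most four operations, and when the
last one is selected, the other job is already finished. By~\eqref{eq:inv},
\[
  c(k,j)+c(j,k)\le 3\rho_j .
\]
Summing up and using~\eqref{eq:opt}, we obtain
\begin{equation}\label{eq:sum}
\begin{aligned}
  \ALG&=\sum_{j=1}^n\Bigl(c(j,j)+\sum_{k<j}\bigl(c(k,j)+c(j,k)\bigr)\Bigr)\\
      &\le\sum_{j=1}^n(3j-1)\,\rho_j\;\le\;3\cdot\OPT ,
\end{aligned}
\end{equation}
as claimed. \qed
\end{proof}

The factor $3$ cannot be lowered for this algorithm. In
Appendix~\ref{app:lower} we recall the example from~\cite{AE} that shows this.

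\subsection{General Parameters}
\label{sec:general}

For other parameters, tests and executions are weighted differently. We
therefore bound the three operations of a pair by their type. As before, all
estimates are in terms of job $j$ alone. The resulting ratio is the one in
\cite[Theorem 3]{KLLWZ}.

\begin{theorem}\label{thm:general}
Let $\alpha,\beta\ge1$. On a single machine with arbitrary testing times,
$(\alpha,\beta)$-SORT is $g$-competitive for the sum of completion times, where
\[
  g:=\max\Bigl(\alpha\Bigl(1+\frac1\beta\Bigr),\;\;1+\beta,\;\;
  1+\frac1\alpha+\frac1{\min(\alpha,\beta)}\Bigr).
\]
For $\alpha=\beta=\sqrt2$ we have $g=1+\sqrt2$.
\end{theorem}

\begin{proof}
Define contributions as above. For every job $j$ we find a number
$B_j\le g\rho_j$ that bounds $c(j,j)$ as well as $D:=c(k,j)+c(j,k)$ for each
$k\ne j$. The identity in the first line of~\eqref{eq:sum}, together
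with~\eqref{eq:opt}, then gives $\ALG\le\sum_j jB_j\le g\cdot\OPT$.

The operations counted in $D$ are the earlier of the two executions of $j$ and
$k$, which we call $e$, and those tests of $j$ and $k$ that precede $e$. When
one of these operations is selected, its scaling time is at most the current
value of $\sigma_j$.

Let $j\notin T$. Then $\sigma_j=u_j$ throughout. So a test of $k$ adds at most
$u_j/\beta$ to $D$, and $e$ adds at most $u_j$. We take
$B_j:=(1+1/\beta)u_j$, which also bounds $c(j,j)=u_j$. From $u_j<\alpha t_j$
and $\alpha\ge1$ we get $u_j\le\alpha\rho_j$, and thus $B_j\le g\rho_j$.

Let $j\in T$. Then $\sigma_j$ is first $\beta t_j$ and later $p_j$, so a test
of $k$ adds at most $\max(t_j,p_j/\beta)$ to $D$. If $e$ precedes the test of
$j$, then this test is not counted and $e$ has length at most $\beta t_j$.
Otherwise $e$ has length at most $p_j$. We can therefore take
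\[
  B_j:=\max(t_j,\;p_j/\beta)+\max(\beta t_j,\;t_j+p_j),
\]
which also bounds $c(j,j)=t_j+p_j$. Since $\beta\ge1$, we have
$B_j\le(1+\beta)(t_j+p_j)\le g\,(t_j+p_j)$. Since $t_j\le u_j/\alpha$ and
$p_j\le u_j$, we also have
\[
  B_j\le\Bigl(\frac1{\min(\alpha,\beta)}
  +\max\Bigl(\frac\beta\alpha,\;1+\frac1\alpha\Bigr)\Bigr)u_j\le g\,u_j ,
\]
where the last step uses $1/\min(\alpha,\beta)+\beta/\alpha\le1+\beta$.
Together, these two bounds give $B_j\le g\rho_j$. \qed
\end{proof}

\section{Conclusion}

The ratio of $(1,1)$-SORT on a single machine has a brief explanation. Two jobs
delay each other by at most three operations, and none of these is longer than
the optimal running time of either job. This yields the theorem of Albers and
Eckl with the tight constant $3$ in place of $4$.

Our argument does not narrow the gap between the deterministic lower bound of
$1.8546$~\cite{DEMM} and the upper bound of $2.3166$~\cite{LLWZ,KLLWZ} for the
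problem itself. For obligatory tests, exact ratios require amortizing over more
than a single pair of jobs~\cite{Buld}. It would be interesting to find a short
argument of that kind for optional tests.

\appendix

\section{Lower Bound for $(1,1)$-SORT}
\label{app:lower}

The following instance is due to Albers and Eckl~\cite{AE}. Let
$0<\varepsilon<1$, and give each of $n$ jobs the values $t_j=1-\varepsilon$ and
$p_j=u_j=1$. Then $\rho_j=1$, and running all jobs untested attains the
bound~\eqref{eq:opt}, so $\OPT=n(n+1)/2$. The algorithm performs all $n$ tests
before its first execution. Hence
\[
  \ALG=(1-\varepsilon)\,n^2+\frac{n(n+1)}2
      =\sum_{j=1}^n(3j-1)\,\rho_j-\varepsilon n^2 .
\]
For every $n$, the first inequality in~\eqref{eq:sum} thus becomes tight as
$\varepsilon\to0$. The ratio $\ALG/\OPT$ then tends to $(3n+1)/(n+1)$, which
approaches $3$ as $n$ grows.

\end{document}
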